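# The Steiner bi-objective shortest path problem on planar networks: a threshold between detours two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steiner bi-objective shortest path problem asks for the distance–time Pareto fronts between all pairs of $n_T$ terminals of a network with $n$ nodes. It is usually solved with one search per terminal. We ask when these searches can share their work on planar networks with polynomially bounded positive integer weights. The answer depends on the largest detour $\Delta$ of an efficient path. For $\Delta\le 2$, we compute all fronts in expected time $\tilde O(n+n_T^2)$, near-linear in the size of the input and output. For $\Delta=3$, the problem contains min-plus matrix multiplication, even on two-way grids with at most three efficient paths per pair. Conversely, for fixed $\Delta$, we solve it in expected time $(n+n_T^2)\min\{n_T,n/n_T\}^{\mu-2}n^{o(1)}$, where $\mu<3$ is the exponent of the min-plus product. With at most $\sqrt n$ terminals, the exponent of the problem is thus $1$ for detours up to two and exactly $\mu/2$ for every larger fixed bound.

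*Keywords:* Bi-objective shortest paths; Multiple destinations; Planar graphs; Min-plus product

## 1. Introduction

In vehicle routing with time windows, the best road between two customers depends on the rest of the route. Garaix et al. (2010) therefore model the road network by a multigraph, with one arc for each non-dominated compromise between distance and time. Ben Ticha et al. (2021) named the computation of this multigraph the Steiner Bi-objective Shortest Path Problem (Steiner BSPP).

Their algorithm, MDA\*, explores paths from one terminal in order of *detour*, the excess over the shortest distance. It stops at the largest detour $\Delta$ that an efficient path can have. On a network with $n$ nodes and $m$ arcs, a run takes time $O(m\Delta^2\log(n\Delta))$. The run is repeated from each of the $n_T$ terminals, so the bound contains the product $n\,n_T$ however small $\Delta$ is.

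Road networks are close to planar. With a single objective, planarity removes this product: all distances between terminals can be found in almost linear time in $n+n_T^2$. This raises the question that we study. *How much detour can be allowed before planarity stops removing the factor $n_T$?*

We consider planar networks with polynomially bounded positive integer weights, and randomized algorithms. Our contributions are:

- An algorithm with expected time $\tilde O(n+n_T^2)$ for $\Delta\le2$, wherever the terminals lie (Theorem 2).
- An algorithm for any $\Delta$ with expected time $O((\Delta+1)^2\,n\,n_T\,b^{\mu-3}n^{\varepsilon})$, for every $\varepsilon>0$. Here $b=\lceil\min\{n_T,n/n_T\}\rceil$ and $\mu$ is the min-plus exponent (Theorem 3).
- Grid instances with $\Delta=3$ that encode an arbitrary min-plus product (Theorem 4). With the two algorithms, they determine the exponent of the problem for $n_T\le\sqrt n$ and every fixed bound on $\Delta$ (Corollary 1).

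Section 2 reviews related work and Section 3 introduces notation and tools. Sections 4 and 5 present the two algorithms. Section 6 constructs the hard instances.

## 2. Literature review

**Labeling algorithms.** Pseudo-polynomial algorithms for bi-objective paths go back to Joksch (1966) and Hansen (1980). Keeping one label per node and per detour value solves the planar Steiner BSPP in time $\tilde O((\Delta+1)\,n\,n_T)$. This is the natural benchmark. Theorem 3 improves on it by a polynomial factor when $\Delta=n^{o(1)}$ and $n_T=n^\alpha$ with $0<\alpha<1$.

**Distances in planar graphs.** We rely on nested dissection (Lipton et al., 1979) and on the dense distance graphs of Fakcharoenphol and Rao (2006). The Voronoi diagram approach of Cabello (2019) led, through Boneh et al. (2025) among others, to the exact oracle of Mozes and Prigan (2026). It is built in time $n^{1+o(1)}$ and answers queries in polylogarithmic time.

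This oracle settles the case $\Delta\le1$, where every efficient path is a lexicographic optimum. For $\Delta=2$, a front can contain a point that minimizes no weighted sum of the objectives. To find it, we must search among the paths that are *not* shortest, which is the purpose of Lemmas 5 and 6. We work with walks, and so avoid the difficulties of next-to-shortest simple paths (Chen et al., 2025).

**Hardness.** Abboud et al. (2022) and Kociumaka and Polak (2023) give conditional lower bounds for constrained paths in general graphs with growing budgets. The closest work to Section 6 is that of Abboud and Dahlgaard (2016), from whom we take the idea of storing a matrix in a grid joined to a mirrored grid. Their reduction has one objective and needs weight updates. Ours is static.

**Min-plus product.** Alman and Vassilevska Williams (2026) proved that $\mu<3$, and Saha and Ye (2026) obtained $\mu<2.9964$. We therefore state our bounds in terms of $\mu$, with no hardness hypothesis. Grouping the relaxations of many sources into min-plus products also appears, for one objective, in the preprint arXiv:2612.46974.

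## 3. Problem definition, notation and basic properties

### 3.1. Problem definition

Let $G=(V,A)$ be a planar directed graph with $n$ nodes and no parallel arcs. Each arc has a length and a time, both positive integers bounded by a fixed polynomial in $n$. The set $T\subseteq V$ contains $n_T\ge2$ terminals, which can all reach one another.

The *cost* of a walk is the vector (length, time). A path is *efficient* if no path with the same ends has a different cost that is at most as large in both components. The Steiner BSPP asks for the costs of the efficient paths between every two terminals. Our algorithms store each cost with pointers to the costs from which it was summed, so that a corresponding path can be unpacked on demand.

**Definition 1.** *Detour.* Let $d^{min}(u,v)$ be the shortest distance from $u$ to $v$. The detour of a walk from $u$ to $v$ is its length minus $d^{min}(u,v)$. We denote by $\Delta$ the largest detour of an efficient path between two terminals.

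By the triangle inequality, $\Delta$ is the parameter in the complexity bound of MDA\*, maximized over the starting terminal.

**Definition 2.** *Exponent.* The exponent of a class of instances is the infimum of the $\gamma$ such that, for every polynomial bound on the weights, a Las Vegas algorithm solves the class in expected time $O(n^\gamma)$. The number $\mu\ge2$ is defined in the same way for the min-plus product $c_{ij}=\min_l(a_{il}+a'_{lj})$ of two $n\times n$ integer matrices.

The notation $\tilde O$ hides polylogarithmic factors in $n$.

### 3.2. Additional notation and basic properties

Except when discussing dominance, we compare costs lexicographically, length first. When an algorithm needs scalar weights, the cost $(d,t)$ is encoded as $Bd+t$ for a large enough $B$.

Let $D(u,v)$ be the smallest cost of a walk from $u$ to $v$. Let $N(u,v)$ be the smallest cost of such a walk with positive detour.

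**Property 1.** *Suppose that a walk of detour $c'$ is followed by a segment whose detour, measured in some subgraph containing it, is $c''$. Then the whole walk has detour at least $c'+c''$.*

This is again the triangle inequality.

**Property 2.** *If $N(u,v)$ is finite, it is attained by a walk with fewer than $2n$ arcs.*

**Proof.** A walk with positive detour contains an arc $(x,y)$ with $d^{min}(u,x)+d_{xy}>d^{min}(u,y)$. Replace what precedes and what follows this arc by optimal paths. The cost does not increase and the detour remains positive. □

**Property 3.** *If $\Delta\le2$, the front between terminals $u$ and $v$ consists of $D(u,v)$, of the cost of a shortest path among the fastest ones, and of $N(u,v)$ if it has detour one and a smaller time than $D(u,v)$.*

**Proof.** A front has at most one point for each detour. A point of detour two is the last of the front, hence the fastest. The only candidate of detour one is $N(u,v)$. □

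### 3.3. Planar tools

We use three known results.

- **(P1)** A plane triangulation with $\nu$ nodes has a simple cycle of at most $c_0\sqrt\nu$ nodes with at most $2\nu/3$ nodes strictly on each side, where $c_0$ is a constant. It can be found in linear time (Miller, 1986).
- **(P2)** For $b=O(\sqrt n)$, the edges of a plane triangulation with $n$ nodes can be divided in linear time into $O(n/b^2)$ *pieces* of $O(b^2)$ nodes. Each piece $P$ shares a set $\partial P$ of $O(b)$ *boundary nodes* with the others, and these lie on $O(1)$ faces of $P$ (Klein et al., 2013).
- **(P3)** Let $H_1,\dots,H_g$ be plane digraphs with nonnegative weights, and let $U_j$ be a set of nodes lying on $O(1)$ faces of $H_j$. Take the union of the complete digraphs on the sets $U_j$, weighted by distances in $H_j$. After preprocessing in time $\tilde O(\sum_j|V(H_j)|+\sum_j|U_j|^2)$, Dijkstra's algorithm can be run on this union, from arbitrary initial labels, in time $\tilde O(\sum_j|U_j|)$ (Fakcharoenphol and Rao, 2006; see also Mozes and Sommer, 2012, and Gawrychowski and Karczmarz, 2018).

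The *dissection* of a plane graph $H$ with a set $X$ of marked nodes is the following recursion. If $H$ has at most $\nu_0$ nodes, for a large constant $\nu_0$, stop. Otherwise triangulate $H$ and let $S$ be the cycle given by (P1). Let $H_1$ and $H_2$ be the parts of $H$ in the two closed discs bounded by $S$. Put $Y=X\cup S$ and $X_i=Y\cap V(H_i)$, and continue with $(H_1,X_1)$ and $(H_2,X_2)$.

When a walk is cut at its visits to $S$, each segment lies in $H_1$ or in $H_2$.

**Lemma 1.** *If a dissection starts with $\nu$ nodes, $k$ of them marked, then every call has $|Y|=O(k+\sqrt\nu)$. Summed over all calls, $\sum|V(H)|=\tilde O(\nu)$ and $\sum|Y|^2=\tilde O(\nu+k^2)$.*

**Proof.** A call with $x$ nodes has children of sizes $x_1,x_2\in[x/3,3x/4]$, with $x_1+x_2\le x+c_0\sqrt x$. So the depth is $O(\log\nu)$, and the separators along a branch have total size $O(\sqrt\nu)$.

The function $\varphi(x)=x-7c_0\sqrt x$ satisfies $\varphi(x_1)+\varphi(x_2)\le\varphi(x)$, and $\varphi(x)\ge x/2$ for $x\ge\nu_0/3$. Each level thus has $O(\nu)$ nodes, and $\sum|S|^2=\tilde O(\nu)$.

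Charge each node of a set $Y$ to the last separator containing it on the branch, or to the initial marked set if there is none. This splits $Y$ into $O(\log\nu)$ classes. On a given level, a separator $S$ receives at most $2|S|$ charges and the initial set at most $k$. By the Cauchy–Schwarz inequality, the level contributes $O(\log\nu)(k^2+4\sum|S|^2)$ to $\sum|Y|^2$. □

## 4. Solution algorithm for detours up to two

By Property 3, it is enough to compute the tables $D$ and $N$ on $T\times T$. Section 4.1 gives the algorithm and Section 4.2 proves it correct. Section 4.3 develops the matrix searches that it needs, and Section 4.4 bounds its complexity.

### 4.1. The algorithm

We follow the dissection of $(G,T)$. In a call, $D$, $N$ and $d^{min}$ refer to $H$, while $D_i$ and $N_i$ refer to $H_i$. For a vector $f$ of costs indexed by $S$, and for $s,v\in Y$, we write

$$(f\otimes D)(v)=\min_{u\in S}\{f(u)+D(u,v)\},\qquad (D\otimes f)(s)=\min_{u\in S}\{D(s,u)+f(u)\}.$$

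Section 4.4 shows how to evaluate these vectors from $D_1$ and $D_2$ alone.

**Algorithm 1.** Tables $D$ and $N$ for $(H,X)$

1. If $H$ has at most $\nu_0$ nodes, compute the tables directly and return.
2. Triangulate $H$ and add all missing arcs, so that every edge can be used in both directions. New arcs have cost $(\Omega,\Omega)$, where $\Omega$ is $2|V(H)|$ times the largest length.
3. Split $H$ along $S$. Compute $D_i$ and $N_i$ on $X_i\times X_i$ recursively, for $i=1,2$.
4. For each $s\in Y$, choose $i$ with $s\in X_i$. For all $v\in Y$, set $D(s,v)=\min\{D_i(s,v),(D_i(s,\cdot)\otimes D)(v)\}$, omitting the first term if $v\notin X_i$.
5. For $s,v\in Y$, let $Q(s,v)$ be the smallest of the following costs, over all $i$ with $v\in X_i$ and all $u\in S\cup(\{s\}\cap X_i)$:
   - (a) $D(s,u)+N_i(u,v)$;
   - (b) $D(s,u)+D_i(u,v)$, provided that its length exceeds $d^{min}(s,v)$.
6. For $s,v\in Y$, set $N(s,v)=\min\{Q(s,v),(Q(s,\cdot)\otimes D)(v)\}$.

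### 4.2. Proof of optimality

**Theorem 1.** *Algorithm 1, called on $(G,T)$, computes $D$ and $N$ on $T\times T$.*

**Proof.** After Step 2, both $H_1$ and $H_2$ are strongly connected. So in every call the marked nodes can reach one another, and their entries are finite. By Property 2, these entries have length less than $\Omega$, and Step 2 does not change them.

Step 4 is correct because an optimal walk either avoids $S$ or stays in $H_i$ until its first visit to $S$.

Every term in Step 5 is the cost of a walk with positive detour. By Property 1, so is every term in Step 6.

Conversely, take a walk attaining $N(s,v)$ and cut it at its visits to $S$. Consider the first segment at whose end the detour is positive. Say that it goes from $u$ to $w$ in $H_i$. The part before $u$ has length $d^{min}(s,u)$ and cost at least $D(s,u)$.

If the segment is not shortest in $H_i$, its cost is at least $N_i(u,w)$, and term (a) applies. Otherwise it has the same length as $D_i(u,w)$, and term (b) applies. In both cases the walk up to $w$ costs at least $Q(s,w)$. Either the walk ends there, or $w\in S$ and the rest costs at least $D(w,v)$. □

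### 4.3. Searching non-alternating matrices

The difficulty lies in term (b), which asks for the best entry of a column after all entries of minimum length have been excluded. These can be numerous and scattered.

**Definition 3.** *Non-alternating matrix.* Let $M$ be a matrix of integer vectors with ordered rows. It is non-alternating if there are no columns $a,a'$ and rows $u_1<u_2<u_3<u_4$ for which $g=M(\cdot,a)-M(\cdot,a')$ satisfies

$$\max\{g(u_1),g(u_3)\}<\min\{g(u_2),g(u_4)\}.$$

Exchanging $a$ and $a'$ shows that the opposite pattern is also excluded. The next lemma is the usual crossing argument.

**Lemma 2.** *Order $S$ along the cycle. Then the matrices $D_i(u,a)$ and $D_i(a,u)$, with rows $u\in S$ and columns $a\in X_i$, are non-alternating.*

**Proof.** Take optimal paths from $u_1$ and $u_3$ to $a$, and from $u_2$ and $u_4$ to $a'$. They lie in a disc bounded by $S$. So for some $x\in\{u_1,u_3\}$ and $y\in\{u_2,u_4\}$, the paths from $x$ and from $y$ meet. Exchanging their tails gives

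$$D_i(x,a')+D_i(y,a)\le D_i(x,a)+D_i(y,a'),$$

that is, $g(y)\le g(x)$. Reversing the arcs gives the second statement. □

**Lemma 3.** *Let $M$ be non-alternating, with $p$ rows and $q$ columns. In time $O(pq+q^2)$ we can compute an index giving, for each pair of columns, at most four intervals that cover the rows and on which $g$ is monotone.*

**Proof.** The nonzero increments of $g$ change sign at most twice. Otherwise, up to exchanging the columns, there are rows $u_1<\dots<u_5$ with $g(u_1)<g(u_2)>g(u_3)<g(u_4)>g(u_5)$. If $g(u_2)\le g(u_4)$, the first four rows violate Definition 3. If not, the last four do.

Keep the columns in a list. For $u=1,\dots,p-1$, sort the list by the key $M(u+1,a)-M(u,a)$. Use insertion sort, swapping neighbors only when they are strictly out of order. Successive swaps of a given pair occur at increments of $g$ of opposite signs, so there are at most three. Between them $g$ is monotone. We record the swaps, and the sorting takes time $O(pq+q^2)$ in total. □

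Call a matrix *indexed* if it comes from a matrix processed by Lemma 3 by taking a submatrix, adding a constant to each row and to each column, and possibly changing all signs. It is non-alternating, and the same index serves for it. Its entries are evaluated only when needed.

The next proof combines lower envelopes (Sharir and Agarwal, 1995) with sampling in the manner of Clarkson and Shor (1989).

**Lemma 4.** *All row and column minima and maxima of an indexed $p\times q$ matrix can be found in expected time $\tilde O(p+q)$.*

**Proof.** By changing signs, it suffices to find minima. Break ties by column number. For any set of $q'$ columns, list the best column of each row. Definition 3 excludes a subsequence $a,a',a,a'$. So this list, the *envelope*, is a Davenport–Schinzel sequence of order two and has at most $2q'-1$ runs.

Two envelopes are merged by overlaying their runs and comparing two columns on each resulting interval. With the index, each comparison takes at most four binary searches. In time $\tilde O(p+q)$ we thus obtain the envelopes at all nodes of a balanced binary tree on the columns.

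The root gives the row minima. By descending the tree, we can also list the entries of a row that are smaller than $(0,0)$, in time $\tilde O(1)$ per row and per listed entry.

For column minima, sample $\lceil p/2\rceil$ rows uniformly and solve the problem on them recursively. Subtract each sample minimum from its column, and list all entries smaller than $(0,0)$. A column has at least $j$ such entries only if the sample misses its $j$ smallest entries, which has probability at most $2^{-j}$. So at most $q$ entries are listed in expectation. The recursion has depth $O(\log p)$. □

Now suppose that all entries have nonnegative length, and call an entry *null* if its length is zero. Let $Z(a)$ be the set of rows in which column $a$ is null. A minimum query tells whether a row or column has a null entry, and a maximum query tells whether it has a non-null one.

Say that a row $x$ is a *gap* of $a$ between $\ell$ and $r$ if $\ell<x<r$, $\ell,r\in Z(a)$ and $x\notin Z(a)$. Then:

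$(*)$ *If $x\in Z(a')$ is a gap of $a$ between $\ell$ and $r$, then every row of $Z(a')$ outside $[\ell,r]$ belongs to $Z(a)$.*

Indeed, let $y$ be a counterexample. The length of $M(\cdot,a)-M(\cdot,a')$ is positive at $x$ and $y$ and nonpositive at $\ell$ and $r$. This violates Definition 3.

Split the rows into a first half $R_1$ and a second half $R_2$, and define:

- $J$, the rows of $R_2$ that are a gap of some column between two rows of $R_2$;
- $F$, the columns that have a null entry in $J$;
- $W$, the rows of $R_1$ in which some column of $F$ is null.

**Lemma 5.** *In every column, the null entries form at most one interval of $R_2\setminus J$ and at most two intervals of $W$.*

**Proof.** The first statement follows from the definition of $J$. Suppose that the second fails for a column $e$. Then $W$ contains rows $\ell_1<x_1<r_1\le\ell_2<x_2<r_2$ such that $x_i$ is a gap of $e$ between $\ell_i$ and $r_i$.

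For $i=1,2$, choose $a_i\in F$ with $x_i\in Z(a_i)$, and choose $y_i\in Z(a_i)\cap J$. Let $f_i$ be a column of which $y_i$ is a gap between two rows of $R_2$. We apply $(*)$ six times.

1. The row $x_i\in Z(a_i)$ is a gap of $e$. Hence $y_i\in Z(e)$.
2. The row $y_i\in Z(e)$ is a gap of $f_i$. Hence $\ell_1,r_1,\ell_2,r_2\in Z(f_i)$.
3. The row $y_i\in Z(a_i)$ is a gap of $f_i$. Hence $x_i\in Z(f_i)$.
4. The row $x_i\in Z(f_i)$ is a gap of $e$, and $x_{3-i}\notin Z(e)$. Hence $x_{3-i}\notin Z(f_i)$.
5. By 2 and 4, the row $x_1\in Z(a_1)$ is a gap of $f_2$ between $\ell_1$ and $r_1$. Hence $y_1\in Z(f_2)$.
6. By 2, 3 and 4, the row $x_2\in Z(f_2)$ is a gap of $f_1$ between $\ell_2$ and $r_2$. Hence $y_1\in Z(f_1)$.

The last conclusion contradicts the choice of $f_1$. □

**Lemma 6.** *In an indexed $p\times q$ matrix with nonnegative lengths, the smallest non-null entry of every column that has one can be found in expected time $\tilde O(p+q)$.*

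**Proof.** Call a submatrix *simple* if the null entries of each column form at most two intervals. We treat a simple submatrix with a balanced binary tree of row blocks, starting with all columns at the root.

At each block, compute the minimum and maximum of the columns present. If the minimum of a column is non-null, record it. If its maximum is null, drop the column. Otherwise pass the column to both children. A column is passed on from at most four blocks per level, so the expected time is $\tilde O(p+q)$ by Lemma 4.

For a general matrix, we first compute $J$. Descending a tree of blocks with column minima gives the first and last null row of each column in $R_2$. Cover the rows between them by $O(\log p)$ blocks, and assign the column to these blocks. In each block, compute the row maxima over the assigned columns. A row is in $J$ exactly when one of its maxima is non-null.

Column minima on $J$ then give $F$, and row minima on $F$ give $W$. All this takes expected time $\tilde O(p+q)$.

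Let $\bar F$ be the complement of $F$. The submatrices $J\times\bar F$ and $(R_1\setminus W)\times F$ have no null entry. The submatrices $(R_2\setminus J)\times\bar F$ and $W\times F$ are simple by Lemma 5. Only $R_1\times\bar F$ and $R_2\times F$ remain, and we treat them recursively. They share no row and no column, and each has half the rows. The recursion therefore costs only a further logarithmic factor. □

### 4.4. Complexity analysis

**Theorem 2.** *On a planar network, $D$ and $N$ can be computed for all pairs of terminals in expected time $\tilde O(n+n_T^2)$. Within the same bound, we can compute $\Delta$ and, if $\Delta\le2$, solve the Steiner BSPP.*

**Proof.** In a call of Algorithm 1, we index the matrices of Lemma 2 and perform the preprocessing of (P3) for $S$ in $H_1$ and $H_2$, and in their reverses. This takes time $\tilde O(|V(H)|+|Y|^2)$.

A vector $f'=f\otimes D$ is then evaluated in expected time $\tilde O(|Y|)$. Its values on $S$ come from (P3). For $v\in X_i\setminus S$, cutting at the last visit to $S$ gives $f'(v)=\min_{u\in S}\{f'(u)+D_i(u,v)\}$. These are the column minima of an indexed matrix. The vector $D\otimes f$ is evaluated symmetrically.

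Steps 4 and 6 use $|Y|$ evaluations each. In Step 5, the terms with $u=s$ are computed directly. The terms (a) with $u\in S$ are given by $D\otimes N_i(\cdot,v)$, one evaluation for each $i$ and $v$. For the terms (b) with $u\in S$, fix $s$ and $i$ and apply Lemma 6 to

$$M(u,v)=D(s,u)+D_i(u,v)-(d^{min}(s,v),0),\qquad u\in S,\ v\in X_i.$$

A call thus takes expected time $\tilde O(|V(H)|+|Y|^2)$, and Lemma 1 gives the total. Step 2 multiplies the weights by $O(n)$ at each level, so all numbers have $O(\log^2n)$ bits.

A second run, with length and time exchanged, gives the fastest point of each front, and hence $\Delta$. Property 3 completes the proof. □

## 5. Steiner BSPP with larger detours

Let $b=\lceil\min\{n_T,n/n_T\}\rceil$, so that $n\,n_T/b=\Theta(n+n_T^2)$. Compute $\Delta$ by Theorem 2, and let $\kappa$ be the smallest power of two exceeding $\Delta$.

For $0\le c<\kappa$, let $L_c(u,v)$ be the smallest cost of a walk from $u$ to $v$ with detour exactly $c$, or $\infty$ if there is none. The front from $u$ to $v$ is obtained by removing the dominated vectors from this list.

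### 5.1. Residue products

Consider two matrices whose entries are lists of at most $h$ costs. Their *product modulo $h$* has one value for each pair $(s,v)$ and each residue modulo $h$. This value is the smallest sum of a cost from an entry $(s,u)$ and a cost from the entry $(u,v)$, over all $u$, whose length has that residue.

Splitting both matrices by residue reduces this to $h^2$ min-plus products. Witnesses are obtained by appending the index $u$ to the low-order digits. Residues isolate exact lengths because of the following immediate fact.

**Property 4.** *Suppose that all costs in a set have length at least $\ell$, and that one has length $\ell+c$ with $0\le c<h$. Then the smallest cost whose length is congruent to $\ell+c$ modulo $h$ is the smallest cost of length exactly $\ell+c$.*

For fixed $\varepsilon>0$, a min-plus product of order $x=O(n)$ with entries polynomial in $n$ takes expected time $O(x^\mu n^\varepsilon)$. This follows from Definition 2 when $x\ge n^\varepsilon$, and from the cubic algorithm otherwise. Below, logarithmic factors are absorbed in $n^\varepsilon$.

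**Lemma 7.** *In a planar graph with $O(b^2)$ nodes, of which $O(b)$ are marked, the tables $L_c$, $c<\kappa$, between marked nodes can be computed in expected time $O(\kappa^2b^\mu n^\varepsilon)$.*

**Proof.** Follow the dissection, with no arcs on the triangulation edges. For each pair of marked nodes and each residue modulo $\kappa$, we compute the smallest cost of a walk whose length has that residue.

Such a walk never visits a node twice with the same residue, so it splits into $O(\kappa|Y|)$ segments. In each call, we therefore combine the tables of the two children into a matrix on $Y$ and square it $O(\log(\kappa|Y|))$ times modulo $\kappa$. Leaves are treated in the same way, starting from their arcs.

By Lemma 1, $\sum|Y|^\mu\le(\max|Y|)^{\mu-2}\sum|Y|^2=\tilde O(b^\mu)$. Property 4 extracts the tables $L_c$. □

### 5.2. The algorithm

Triangulate $G$ as in Step 2 of Algorithm 1, with new arcs so long that no walk of detour less than $\kappa$ between terminals uses them. Divide the result into pieces by (P2).

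In each piece $P$, compute the tables $L^P_c$ between its boundary nodes and terminals, with detours measured in $P$. To do so, split its non-boundary terminals into groups of at most $b$. Apply Lemma 7 to $\partial P$ together with each pair of groups.

For each terminal $s$, one run of (P3), started from the values $L^P_0(s,\cdot)$, gives $d^{min}(s,w)$ for all boundary nodes $w$.

We maintain *seeds* $\sigma_c(s,w)$, initially infinite. To *offer* the cost of a walk from $s$ to $w$ means to compute its detour $c$ and, if $c<\kappa$, to replace $\sigma_c(s,w)$ by this cost when it is smaller. We first offer all values $L_c^P(s,w)$ with $s\in T\cap V(P)$ and $w\in\partial P$. We then call Levels$(0,\kappa)$.

**Algorithm 2.** Levels$(lo,hi)$

1. If $hi=lo+1$, run (P3) on the pieces from the labels $\sigma_{lo}(s,\cdot)$, for each terminal $s$. Set $L_{lo}(s,w)$ to the resulting label if its detour is $lo$, and to $\infty$ otherwise. Return.
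2. Let $h=hi-lo$ and $mid=lo+h/2$. Call Levels$(lo,mid)$.
3. For each piece $P$, multiply modulo $h$ the lists $\{L_c(s,u):lo\le c<mid\}$ by the lists $\{L^P_c(u,w):c<h\}$, where $s\in T$ and $u,w\in\partial P$. Offer all results.
4. Call Levels$(mid,hi)$.

It remains to reach the non-boundary terminals $v$ of each piece $P$. We multiply modulo $\kappa$ the lists $\{L_c(s,u):c<\kappa\}$ by the lists $\{L_c^P(u,v):c<\kappa\}$, over $u\in\partial P$. When $s$ lies in $P$, the values $L^P_c(s,v)$ are further candidates. The shortest candidate gives $d^{min}(s,v)$, and we keep the best candidate of each detour $c<\kappa$.

### 5.3. Proof of optimality and complexity

**Theorem 3.** *For every $\varepsilon>0$, the Steiner BSPP on a planar network can be solved in expected time*

$$O\big((\Delta+1)^2\,(n+n_T^2)\,b^{\mu-2}\,n^\varepsilon\big).$$

**Proof.** We show by induction on $c$ that Algorithm 2 computes $L_c(s,v)$ for every boundary node $v$. Every label propagated at level $c$ is the cost of a walk, and has detour at least $c$ by Property 1. It suffices to show that the label of $v$ is at most $L_c(s,v)$.

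Take a walk attaining $L_c(s,v)$ and cut it at the boundary nodes. Each segment lies in one piece. We let the first segment be empty if $s$ is a boundary node. Let $w$ be the end of the first segment at which the detour reaches $c$. We claim that, when level $c$ is processed, $\sigma_c(s,w)$ is at most the cost of the walk up to $w$.

If this is the first segment of the walk, the initial offers prove the claim. Otherwise it starts at a boundary node $u$, reached with detour $c'<c$, and lies in a piece $P$. Exactly one call has $lo\le c'<mid\le c<hi$. By Property 1, the segment has a detour $c''\le c-c'<h$ in $P$.

Thus $L_{c'}(s,u)+L^P_{c''}(u,w)$ is one of the sums in Step 3 of that call. It has the same length as the walk up to $w$, and no larger time. All sums for the pair $(s,w)$ have detour at least $lo$, and $c-lo<h$. By Property 4, the product returns a cost of detour $c$ that is at least as good. This proves the claim.

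Propagation then gives $v$ a label at most $\sigma_c(s,w)+D(w,v)\le L_c(s,v)$, as required. For a non-boundary terminal, an optimal walk either stays in one piece or can be cut at its last boundary node. Properties 1 and 4 then justify the final step.

We turn to the running time. Let $k_P$ be the number of non-boundary terminals of $P$, so that $\sum_Pk_P\le n_T$.

- The piece tables need $O(\sum_P(1+k_P/b)^2)=O((n+n_T^2)/b^2)$ applications of Lemma 7.
- The $O(\kappa n_T)$ runs of (P3) take time $\tilde O(\kappa\,n_T\,n/b)=\tilde O(\kappa(n+n_T^2))$.
- Step 3 handles the terminals in groups of $b$. It uses $O(h^2(n/b^2)(n_T/b))=O(h^2(n+n_T^2)/b^2)$ min-plus products of order $O(b)$. Over all calls, $\sum h^2=O(\kappa^2)$.
- The final step uses $O(\kappa^2(n_T/b)\sum_P(1+k_P/b))=O(\kappa^2(n+n_T^2)/b^2)$ such products.

Each product costs $O(b^\mu n^\varepsilon)$, and $\kappa\le2(\Delta+1)$. □

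## 6. Hard instances with detour three

**Theorem 4.** *Fix $\eta\in(0,1)$. Let $(a_{il})$ be a $p\times q$ matrix and $(a'_{lj})$ a $q\times p$ matrix, with entries in $\{0,\dots,U\}$. In time $O(pq)$ we can build an instance of the Steiner BSPP from whose solution their min-plus product $(c_{ij})$ is read in time $O(p^2)$. Moreover:*

- *the network is a $(q+2)\times4p$ grid with the same weights in both directions, all polynomial in $p$, $q$ and $U$;*
- *the $2p$ terminals lie on its top row;*
- *on every arc, the ratio of time to length is between $1-\eta$ and $1+\eta$;*
- *$\Delta=3$, and every front has at most three points.*

**Proof.** *Construction.* The left half of the grid has nodes $(x,y)$ and the right half has nodes $(x,y)'$, for $1\le x\le2p$ and $-1\le y\le q$. The coordinate $x$ increases away from the middle, and $y$ increases downwards. *Bridge* $y$ joins $(1,y)$ to $(1,y)'$. The terminals are $s_i=(2i,-1)$ and $s'_j=(2j,-1)'$, for $1\le i,j\le p$.

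Each edge has cost $\lambda(\Lambda,\Lambda)+\omega$, where $\lambda$ is its *nominal length* and $\omega$ its *offset*. Bridge $y$ has nominal length $2(q-y)+1$, and all other edges have nominal length $1$.

Put $\alpha=2U+1$, $\beta=2p\alpha$ and $\Gamma=4q^2\beta$. All offsets are zero except those below, where $1\le l\le q$.

| Edge | Offset |
|---|---|
| from $(2i-1,l-1)$ to $(2i-1,l)$ | $(1,\ a_{il}-i\alpha-l\beta)$ |
| from $(2j-1,l-1)'$ to $(2j-1,l)'$ | $(1,\ a'_{lj}-j\alpha-l\beta)$ |
| bridge $y\ge0$ | $(0,\ 2y\beta)$ |
| bridge $-1$ | $(3,\ -\Gamma)$ |

We call the edges in the first two lines *special*, of *level* $l$. Let $\Lambda$ exceed $1/\eta$ times the sum of the absolute values of all offset components. The weights are then positive and have the stated ratios. Also, a path is dominated by any path with the same ends and a smaller nominal length.

*Shape of efficient paths.* Define $\psi(x,y)=-(x+q-y-\tfrac12)$ on the left and $\psi((x,y)')=x+q-y-\tfrac12$ on the right. Across each edge, $\psi$ changes by exactly the nominal length. Any two terminals are joined by a path on which $\psi$ is monotone, so all efficient paths have this property.

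Between terminals on the same side, the only such path follows the top row. From $s_i$ to $s'_j$, such a path moves down and inwards, crosses one bridge $y$, and then moves up and outwards. All these paths have the same nominal length, so we compare their total offsets.

*The front from $s_i$ to $s'_j$.* The path through bridge $-1$ has offset $(3,-\Gamma)$. A path through a bridge $y\ge0$ has offset $(k,z)$, where $k$ is its number of special edges. On each side it uses at most one special edge per level, and only levels up to $y$. It can only use special edges with index $i'\le i$ on the left and $j'\le j$ on the right.

- If $k=0$, then $z=2y\beta\ge0$. Bridge $0$ gives the offset $(0,0)$.
- If $k=1$, then $y\ge1$ and $z\ge y\beta-p\alpha>0$. The path is dominated.
- If $k=2$ and the two levels add up to less than $2y$, then $z\ge\beta-2p\alpha=0$. The path is dominated.
- If $k=2$ and both levels equal $y$, there is one special edge on each side, and $z=a_{i'y}+a'_{yj'}-(i'+j')\alpha$. Since $\alpha>2U$, the best choice is $i'=i$ and $j'=j$, which is feasible for every $y\ge1$. The minimum over $y$ is $c_{ij}-(i+j)\alpha<0$.
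- If $k\ge3$, the path is dominated by the path through bridge $-1$. Indeed, for any $k$ we have $z\ge-2q(p\alpha+q\beta)>-\Gamma$.

The front therefore has exactly the three offsets

$$(0,0),\qquad\big(2,\ c_{ij}-(i+j)\alpha\big),\qquad(3,-\Gamma).$$

Hence $\Delta=3$, and the middle point gives $c_{ij}$. □

The bound of three points per front cannot be lowered to two unless $\mu=2$. A front with at most two points consists of lexicographic optima, which Theorem 2 computes.

**Corollary 1.** *Fix an integer $K\ge0$. The Steiner BSPP on planar networks with $n_T\le\sqrt n$ and $\Delta\le K$ has exponent $1$ if $K\le2$, and exponent $\mu/2$ if $K\ge3$.*

**Proof.** For $K\le2$, apply Theorem 2. For $K\ge3$, Theorem 3 gives time $O(n^{\mu/2+\varepsilon})$.

Conversely, take $q=p$ in Theorem 4. Then $n=4p(p+2)$ and $n_T=2p\le\sqrt n$. An algorithm with time $O(n^\gamma)$ multiplies $p\times p$ matrices in time $O(p^{2\gamma}+p^2)$. As $\gamma\ge1$, this gives $\mu\le2\gamma$. □

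## 7. Conclusion

We studied when the searches from different terminals of the Steiner BSPP can share their work on a planar network. Up to detour two, the whole multigraph can be built in near-linear expected time. From detour three on, for a fixed bound on the detour and at most $\sqrt n$ terminals, the problem has exactly half the exponent of the min-plus product. It can therefore be solved polynomially faster than the $n^{3/2}$ bound given by one search per terminal. It can be solved in almost linear time only if $\mu=2$.

These are worst-case results. We have not implemented the algorithms, real road networks are only approximately planar, and the known subcubic min-plus algorithms are not practical.

Two questions remain. When $n_T$ is far from $\sqrt n$, Theorem 4 encodes one rectangular product while Theorem 3 uses many square ones, and we do not know whether the bounds match. We also do not know whether the quadratic dependence on $\Delta$ in Theorem 3 can be made linear, as it is for labeling algorithms.

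## References

Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D., 2022. SETH-based lower bounds for subset sum and bicriteria path. ACM Trans. Algorithms 18 (1).

Abboud, A., Dahlgaard, S., 2016. Popular conjectures as a barrier for dynamic planar graph algorithms. In: Proc. FOCS.

Alman, J., Vassilevska Williams, V., 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

arXiv:2612.46974. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. Preprint.

Ben Ticha, H., Absi, N., Feillet, D., Quilliot, A., 2021. The Steiner bi-objective shortest path problem. EURO J. Comput. Optim. 9, 100004.

Boneh, I., Golan, S., Mozes, S., Prigan, D., Weimann, O., 2025. Faster construction of a planar distance oracle with $\tilde O(1)$ query time. In: Proc. ICALP.

Cabello, S., 2019. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. ACM Trans. Algorithms 15 (2).

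Chen, K., Wein, N., Zhang, Y., 2025. A polynomial-time algorithm for the next-to-shortest path problem on positively weighted directed graphs. arXiv:2511.04345.

Clarkson, K.L., Shor, P.W., 1989. Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4, 387–421.

Fakcharoenphol, J., Rao, S., 2006. Planar graphs, negative weight edges, shortest paths, and near linear time. J. Comput. Syst. Sci. 72 (5), 868–889.

Garaix, T., Artigues, C., Feillet, D., Josselin, D., 2010. Vehicle routing problems with alternative paths: An application to on-demand transportation. Eur. J. Oper. Res. 204 (1), 62–75.

Gawrychowski, P., Karczmarz, A., 2018. Improved bounds for shortest paths in dense distance graphs. In: Proc. ICALP.

Hansen, P., 1980. Bicriterion path problems. In: Multiple Criteria Decision Making Theory and Application. Springer, pp. 109–127.

Joksch, H.C., 1966. The shortest route problem with constraints. J. Math. Anal. Appl. 14 (2), 191–197.

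Klein, P.N., Mozes, S., Sommer, C., 2013. Structured recursive separator decompositions for planar graphs in linear time. In: Proc. STOC.

Kociumaka, T., Polak, A., 2023. Bellman–Ford is optimal for shortest hop-bounded paths. In: Proc. ESA.

Lipton, R.J., Rose, D.J., Tarjan, R.E., 1979. Generalized nested dissection. SIAM J. Numer. Anal. 16 (2), 346–358.

Miller, G.L., 1986. Finding small simple cycle separators for 2-connected planar graphs. J. Comput. Syst. Sci. 32 (3), 265–279.

Mozes, S., Prigan, D., 2026. Distances in planar graphs are almost for free! arXiv:2603.26313.

Mozes, S., Sommer, C., 2012. Exact distance oracles for planar graphs. In: Proc. SODA.

Saha, B., Ye, C., 2026. Simple, faster (min, +) matrix multiplication and APSP. arXiv:2610.20297.

Sharir, M., Agarwal, P.K., 1995. Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press.
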